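# Adaptive Acceleration Without Tracking the Estimate: A Short Proof for NAG-free

Claude

*Autonomous unpublished manuscript*

## Abstract

NAG-free, due to Cavalcanti, Lessard and Wilson, runs Nesterov's method with an online estimate of the strong convexity parameter $m$. Their main theorem says that it converges at an accelerated rate near the minimizer. Its proof is a long spectral analysis of how quickly the estimate approaches $m$. We show that this analysis can be skipped. The estimate never exceeds the curvature observed along the latest step, and in a suitably weighted norm this fact forces an accelerated contraction. The resulting proof rests on one scalar inequality. It removes the original assumptions on eigenvalue separation and on the direction of the initial error, matches or improves the rate, and gives a smaller, explicit prefactor.

## 1 Introduction

Nesterov's accelerated gradient method (NAG) takes its step size from the smoothness parameter $L$ and its momentum from the strong convexity parameter $m$ [Nesterov, 2018]. An unknown $m$ has traditionally been handled by restarts, and d'Aspremont et al. [2021] asked whether it can be estimated without them. Malitsky and Mishchenko [2020] had suggested a heuristic estimate from gradient differences. Barré et al. [2020] had analyzed an estimate that uses the optimal value.

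Cavalcanti, Lessard and Wilson [2025], cited below as [CLW], introduced NAG-free and proved that it accelerates locally. Their argument diagonalizes the dynamics in each eigenspace of the Hessian and compares spectral radii. It then bounds the time the estimate needs to approach $m$, and transfers the result to nonquadratic functions by asymptotic integration of difference equations. As summarized by Benedetti et al. [2026], a later revision allows a Hölder continuous Hessian but keeps conditions on the spectrum and the initial point. We know of no other proof. Global acceleration without restarts has since been established for different algorithms [Kuruzov et al., 2026, Benedetti et al., 2026], but those results do not cover NAG-free.

**Contributions**

1. **A short proof of local acceleration.** We prove [CLW, Theorem 4.6] with one Lyapunov function, valid whether the estimate is above or below $m$. We never need to know whether the estimate becomes accurate.
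2. **Fewer assumptions and explicit constants.** Assumptions 4.4 and 4.5 of [CLW] are dropped, and the Hessian only has to be continuous at the minimizer. As a consequence, the accelerated rate holds eventually from every starting point.

Several ingredients are borrowed. Our Lyapunov function is modeled on the usual potential for NAG [Wilson et al., 2016, Bansal and Gupta, 2019], applied to increments of the iterates. Subtracting a quadratic from a potential to sharpen its rate is a known device [Zhou et al., 2020, Chen and Xu, 2025]. So is the use of a quadratic constraint that holds along the trajectory [Lessard et al., 2016]. The global bound is due to Barré et al. [2020]. The new step is a weighting that turns the update rule of NAG-free into the constraint the potential needs.

## 2 Problem statement

We minimize a function $f$ from the following class, and write $x^\star$ for its minimizer.

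**Definition 2.1.** For $0<m\le L$, the class $\mathcal F(L,m)$ consists of the differentiable functions $f:\mathbb R^n\to\mathbb R$ such that, for all $x,y$,

$$\frac m2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2. \tag{1}$$

Such functions satisfy [Nesterov, 2018, Section 2.1]

$$m\|x-y\|\le\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|. \tag{2}$$

> **Problem statement.** Given $\bar L\ge L$, put $\bar\kappa=\bar L/m$ and $r_{\rm acc}(s)=1-1/\sqrt s$. Show that NAG-free, started near $x^\star$, converges at rate $r_{\rm acc}(\sigma\bar\kappa)$ with $\sigma$ independent of $f$ and $\bar\kappa$.

## 3 The NAG-free algorithm

The method starts from $x_0=y_0$ and an estimate $m_0\in[m,L]$, obtained from one gradient difference through (2). It iterates

$$y_{t+1}=x_t-\frac{\nabla f(x_t)}{\bar L},\qquad x_{t+1}=y_{t+1}+\beta_t(y_{t+1}-y_t),\qquad \beta_t=\frac{\sqrt{\bar L}-\sqrt{m_t}}{\sqrt{\bar L}+\sqrt{m_t}}. \tag{3}$$

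After each step it measures the curvature

$$c_{t+1}=\frac{\|\nabla f(x_{t+1})-\nabla f(x_t)\|}{\|x_{t+1}-x_t\|},$$

which we take to be $+\infty$ if $x_{t+1}=x_t$. Algorithm 1 of [CLW] then sets

$$m_{t+1}=\min(m_t,c_{t+1}). \tag{4}$$

For their local analysis, the authors require every decrease to be by a factor of at least $\gamma\ge2$. They enforce this with the rule

$$m_{t+1}=\begin{cases}\min(m_t/\gamma,\,c_{t+1}),&c_{t+1}<m_t,\\ m_t,&\text{otherwise.}\end{cases} \tag{5}$$

Our proof covers both rules.

**Convergence intuition.** Suppose $f$ is quadratic with Hessian $H$, and let $d=x_t-x_{t-1}$. Throughout, a scalar added to a matrix stands for that multiple of the identity.

1. **Curvature matters only along the step.** A Lyapunov argument for the increments needs only $\langle d,(H-m_t)d\rangle\ge0$, and not $H\succeq m_t$. Since the eigenspaces of $H$ decouple, we may give them any positive weights in this inner product.
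2. **The estimator certifies that curvature.** Both rules guarantee $\|Hd\|\ge m_t\|d\|$. With the weight $H+m_t$, this is exactly the inequality we need:
$$\langle d,(H+m_t)(H-m_t)d\rangle=\|Hd\|^2-m_t^2\|d\|^2\ge0.$$

## 4 Convergence guarantees

We state the results here and prove them in full in Appendices A and B.

### 4.1 Global convergence

The first bound keeps the iterates near $x^\star$. It is Corollary 4 of Barré et al. [2020], and by (1) it implies [CLW, Theorem 4.1].

**Theorem 4.1.** *Let $f\in\mathcal F(L,m)$ and $\bar L\ge L$. For arbitrary momenta $\beta_t\in[0,1]$, the iterates in (3) satisfy*

$$f(y_t)-f(x^\star)\le(1-1/\bar\kappa)^t\,\big(f(x_0)-f(x^\star)\big).$$

### 4.2 Local acceleration

We make one assumption on the estimates and one on the function.

**Assumption 4.2.** There is $\gamma\ge2$ such that $m/\gamma\le m_{t+1}\le\min(m_t,c_{t+1})$ for all $t\ge0$. Moreover, $m_{t+1}=m_t$ whenever $m_t<m$.

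**On Assumption 4.2.** Since $c_{t+1}\ge m$, rule (5) always satisfies this assumption, and rule (4) satisfies it with $\gamma=2$. It also holds, with the same $\gamma$, for any run of either rule that obeys [CLW, Assumption 4.2]. That assumption requires $m/\gamma\le m_{t+1}\le m_t/\gamma$ at every decrease, which is impossible once $m_t<m$.

**Assumption 4.3.** The function $f$ is twice differentiable near $x^\star$, and $\nabla^2f$ is continuous at $x^\star$.

**On Assumption 4.3.** This is weaker than [CLW, Assumption 4.3], which asks for a Lipschitz bound at $x^\star$.

**Theorem 4.4.** *Let $f\in\mathcal F(L,m)$, $\bar L\ge L$ and $\bar\kappa\ge4$, and let Assumptions 4.2 and 4.3 hold. There is $\epsilon>0$, depending only on $f$, $\bar L$ and $\gamma$, such that $\|x_0-x^\star\|\le\epsilon$ implies*

$$\|x_{t+1}-x^\star\|\le63\,\bar\kappa^{5/2}\;r_{\rm acc}(2\gamma\bar\kappa)^t\;\|x_0-x^\star\|\qquad\text{for all }t\ge0. \tag{6}$$

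*If $f$ is quadratic, then (6) holds for every $x_0$. For general $f$ and every $x_0$, we have $\|x_t-x^\star\|=O\big(r_{\rm acc}(2\gamma\bar\kappa)^t\big)$ as $t\to\infty$.*

This contains [CLW, Theorem 4.6], with $\sigma=2\gamma$ and $C=63\bar\kappa^{5/2}$. In the notation of that paper, the original proof gives $\sigma=2\max\{\gamma,\sigma_m,\sigma_\phi\}\ge2\gamma$ and $C=C'\bar\kappa^{2(1+\nu)}$. There $\nu>1$, and $C'$ depends on the direction of $x_0-x^\star$.

*Proof sketch.* We follow the increment $x_t-x_{t-1}$ and a momentum-corrected gradient, measured in a norm with weight $H+m_t$. For fixed $H$ and $m_t$, one step contracts this norm by a factor below $r_{\rm acc}(2\gamma\bar\kappa)$. Lowering the estimate costs a factor of at most $m_t/m_{t+1}$, and these factors telescope. For general $f$, we take $H$ to be the average Hessian over the latest step, which varies little near $x^\star$. □

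## 5 Conclusion

Local acceleration of NAG-free follows from the inequality $m_t\le c_t$, together with the monotonicity of the estimates and their lower bound. For nonquadratic functions the bound (6) remains local, because our norm depends on the Hessian. We do not settle whether NAG-free has a uniform accelerated bound on all of $\mathcal F(L,m)$, and we do not claim that the constants in (6) are optimal.

## A Global convergence

Dividing $f$ and all curvature parameters by $\bar L$ leaves the iterates unchanged. In both appendices we therefore take $\bar L=1$, so that $m=1/\bar\kappa$. Write

$$g_t=\nabla f(x_t),\qquad v_t=x_t-y_t,\qquad p_t=y_{t+1}-y_t.$$

Then (3) reads

$$p_t=v_t-g_t,\qquad v_{t+1}=\beta_tp_t,\qquad v_0=0. \tag{7}$$

*Proof of Theorem 4.1.* Let $F=f-f(x^\star)$. If $m=1$, then $F(x)=\frac12\|x-x^\star\|^2$ and $y_t=x^\star$ for $t\ge1$. So assume $m<1$, and define $w$ by $y_{t+1}=(1-m)w+mx^\star$. Then $w-y_{t+1}=m(w-x^\star)$.

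We apply strong convexity on the segment $[w,x^\star]$, then the upper bound in (1) at $(x_t,w)$, then the lower bound at $(x_t,y_t)$:

$$\begin{aligned}
\frac{F(y_{t+1})}{1-m}&\le F(w)-\tfrac12\|w-y_{t+1}\|^2\\
&\le F(x_t)-\tfrac12\|g_t\|^2\\
&\le F(y_t)+\langle g_t,v_t\rangle-\tfrac m2\|v_t\|^2-\tfrac12\|g_t\|^2\\
&=F(y_t)+\tfrac{1-m}2\|v_t\|^2-\tfrac12\|p_t\|^2.
\end{aligned}$$

Since $\|v_{t+1}\|\le\|p_t\|$, the potential $F(y_t)+\frac{1-m}2\|v_t\|^2$ of Barré et al. contracts by $1-m$ at every step. Its initial value is $F(x_0)$. □

By (1), it follows that $\|y_t-x^\star\|^2\le\bar\kappa(1-m)^t\|x_0-x^\star\|^2$. Since $x_{t+1}=(1+\beta_t)y_{t+1}-\beta_ty_t$, we obtain

$$x_t\to x^\star\qquad\text{and}\qquad\|x_t-x^\star\|\le3\sqrt{\bar\kappa}\,\|x_0-x^\star\|\quad\text{for all }t. \tag{8}$$

## B Local acceleration

Put $\ell=m/\gamma$, $a_t=\sqrt{m_t}$ and $r=r_{\rm acc}(2\gamma\bar\kappa)$. The hypotheses of Theorem 4.4 give

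$$\ell\le m/2\le1/8,\qquad \ell\le m_t\le1,\qquad \beta_t=\frac{1-a_t}{1+a_t},\qquad r=1-\sqrt{\ell/2}.$$

For $t\ge1$, our state consists of the two vectors

$$d_t=x_t-x_{t-1},\qquad z_t=g_t+a_tv_t=(1+a_t)g_t+a_tp_t. \tag{9}$$

Suppose $f$ is twice differentiable on a ball containing $x_{t-1}$ and $x_t$, and set

$$H_t=\int_0^1\nabla^2f(x_{t-1}+s\,d_t)\,ds.$$

This matrix is symmetric with spectrum in $[m,1]$. As $\nabla f$ is Lipschitz, the fundamental theorem of calculus gives $g_t-g_{t-1}=H_td_t$. Together with (3) and $m_t\le c_t$, this yields

$$p_t=(I-H_t)d_t,\qquad\|H_td_t\|\ge m_t\|d_t\|. \tag{10}$$

Until Section B.3, fix $t\ge1$ such that $x_{t-1},x_t,x_{t+1}$ lie in such a ball. Abbreviate $H_t,d_t,z_t,a_t$ to $H,d,z,a$, and put

$$\mu=m_t=a^2,\qquad \xi_t=1-a_{t+1}/a_t\in[0,1).$$

**Lemma B.1.** *We have*

$$d_{t+1}=\hat d,\qquad z_{t+1}=\hat z-\xi_t\beta_t\,a(I-H)d+(H_{t+1}-H)d_{t+1},$$

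*where*

$$\hat d=\frac{(I-H)d-z}{1+a},\qquad\hat z=\frac{(I-H)\big(z+(H-\mu)d\big)}{1+a}.$$

*Proof.* We have $d_{t+1}=v_{t+1}-g_t$ and $(1+a)v_{t+1}=(1-a)p_t$. With (9), these give

$$(1+a)d_{t+1}=p_t-z,\qquad g_t+av_{t+1}+\mu d_{t+1}=(1-a^2)g_t+a(1-a)p_t=(1-a)z.$$

By (10), the first identity says $d_{t+1}=\hat d$. The second turns $z_{t+1}=g_t+H_{t+1}d_{t+1}+a_{t+1}v_{t+1}$ into

$$z_{t+1}=\big[(1-a)z+(H-\mu)\hat d\,\big]-\xi_t\,a\,v_{t+1}+(H_{t+1}-H)d_{t+1}.$$

Substituting for $\hat d$ shows that the bracket equals $\hat z$. Finally, $v_{t+1}=\beta_t(I-H)d$. □

### B.1 Quadratic case

We first leave out the term $(H_{t+1}-H)d_{t+1}$, which vanishes when $f$ is quadratic. The estimates of this section hold for general $f$ as well.

For $s\in[\ell,1]$ and $q,w\in\mathbb R^n$, define

$$N_{H,s}(q,w)^2=\langle q,(H+s)(H-\ell)q\rangle+\langle w,(H+s)w\rangle. \tag{11}$$

Since $H-\ell\succeq H/2\succ0$, this is a norm on pairs, and it is nondecreasing in $s$. Write $N=N_{H,\mu}$. Our Lyapunov function is

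$$V_t=N_{H_t,m_t}(d_t,z_t)=N(d,z).$$

**Lemma B.2.** *Let $b=\sqrt{\mu-\ell}$ and $\rho(\mu)=\sqrt{1-\ell+b}\,/(1+a)$. Then*

$$N(\hat d,\hat z)\le\rho(\mu)V_t\qquad\text{and}\qquad a\,N\big(0,(I-H)d\big)\le2V_t. \tag{12}$$

*Proof.* Use an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i$. In this proof, the subscript $i$ denotes a coordinate. The inequality in (10) becomes

$$\sum_i(\lambda_i+\mu)(\lambda_i-\mu)\,d_i^2\ge0. \tag{13}$$

Fix $i$, and set $A=1-\lambda_i$, $J=\lambda_i-\ell$ and $K=\lambda_i-\mu$. Then $0\le A\le1$, $J\ge0$, $A+J=1-\ell$ and $J-K=b^2$. Using $A^2\le A$ and expanding,

$$\begin{aligned}
(1+a)^2\big(J\hat d_i^2+\hat z_i^2\big)&\le J(Ad_i-z_i)^2+A(z_i+Kd_i)^2\\
&=A(JA+K^2)\,d_i^2-2b^2A\,d_iz_i+(1-\ell)z_i^2.
\end{aligned}$$

We bound the first two terms using

$$A(JA+K^2)\le JA+K^2=(1-\ell)J-b^2(J+K)\le(1-\ell)J-b^2K,$$

$$-2b^2A\,d_iz_i\le b^3d_i^2+bz_i^2=b(J-K)d_i^2+bz_i^2.$$

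Therefore

$$(1+a)^2\big(J\hat d_i^2+\hat z_i^2\big)\le(1-\ell+b)\big(Jd_i^2+z_i^2\big)-(b+b^2)(\lambda_i-\mu)d_i^2. \tag{14}$$

Multiply (14) by $\lambda_i+\mu$ and sum over $i$. By (13), the last term contributes a nonpositive amount. This proves the first claim.

For the second claim, use (13) and $\lambda_i\le2(\lambda_i-\ell)$:

$$a^2N\big(0,(I-H)d\big)^2\le\sum_i(\lambda_i+\mu)\,\mu\,d_i^2\le\sum_i(\lambda_i+\mu)\,\lambda_i\,d_i^2\le2V_t^2.\qquad\square$$

**Lemma B.3.** *The number $\bar\rho=\max_{\mu\in[\ell,1]}\rho(\mu)$ satisfies $\beta_t\le\bar\rho<r$.*

*Proof.* The maximum exists by continuity. The lower bound follows from $1-a\le1-\ell\le\sqrt{1-\ell+b}$.

For the upper bound, take any $\mu=a^2\in[\ell,1]$ and let $u=\sqrt{\ell/2}\le1/4$. By Cauchy–Schwarz,

$$u+\tfrac23b\le\sqrt{\tfrac12+\tfrac49}\,\sqrt{\ell+b^2}<a.$$

Since $1-u\ge3/4$, we get

$$\sqrt{1-\ell+b}\le1-u^2+\tfrac b2\le(1-u)\big(1+u+\tfrac23b\big)<r\,(1+a).\qquad\square$$

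Now let $\tilde z=\hat z-\xi_t\beta_t\,a(I-H)d$. Since $m_{t+1}\le\mu$, the triangle inequality and Lemmas B.2 and B.3 give

$$N_{H,m_{t+1}}(d_{t+1},\tilde z)\le N(\hat d,\hat z)+\xi_t\beta_t\,a\,N\big(0,(I-H)d\big)\le(1+2\xi_t)\,\bar\rho\,V_t. \tag{15}$$

When $f$ is quadratic, the left-hand side is $V_{t+1}$.

### B.2 General case

Let $\eta_t=\|H_{t+1}-H_t\|$ and $M=N_{H,m_{t+1}}$. Both matrices in (11) are at least $\ell^2I$, and the second is at most $2I$. By Lemma B.1, $\|z_{t+1}-\tilde z\|\le\eta_t\|d_{t+1}\|$. Hence

$$M(d_{t+1},z_{t+1})\le M(d_{t+1},\tilde z)+\sqrt2\,\eta_t\|d_{t+1}\|\le\big(1+\sqrt2\,\eta_t/\ell\big)\,M(d_{t+1},\tilde z).$$

Next, $\|H_{t+1}^2-H^2\|\le2\eta_t$. So replacing $H$ by $H_{t+1}$ changes each matrix in (11) by at most $3\eta_t$ in operator norm, and

$$V_{t+1}^2\le\big(1+3\eta_t/\ell^2\big)\,M(d_{t+1},z_{t+1})^2.$$

Combining these two bounds with (15), and using $\sqrt2\,\ell+\frac32\le2$, we obtain

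$$V_{t+1}\le e^{2\eta_t/\ell^2}\,(1+2\xi_t)\,\bar\rho\,V_t. \tag{16}$$

### B.3 Main result

*Proof of Theorem 4.4.* By Lemma B.3, there is $\eta>0$, depending only on $\ell$, with $e^{2\eta/\ell^2}\bar\rho\le r$. By Assumption 4.3, there is a closed ball of radius $R>0$ about $x^\star$ on which $\nabla^2f$ exists and stays within $\eta/2$ of $\nabla^2f(x^\star)$. Take $\epsilon=R/(3\sqrt{\bar\kappa})$. By (8), all iterates lie in this ball, so $\eta_t\le\eta$. Then (16) gives

$$V_{t+1}\le(1+2\xi_t)\,r\,V_t\qquad\text{for all }t\ge1. \tag{17}$$

We have $1+2\xi_t\le(1-\xi_t)^{-2}=m_t/m_{t+1}$. The factors $1+2\xi_t$ with $m_{t+1}\ge m$ therefore have product at most $1/m=\bar\kappa$. By Assumption 4.2, at most one of the remaining factors differs from $1$, and it is at most $3$. Thus

$$V_{t+1}\le3\bar\kappa\,r^t\,V_1\qquad\text{for all }t\ge0. \tag{18}$$

It remains to compare $V_t$ with the distance to $x^\star$. By (7), $v_1=-\beta_0g_0$ and $d_1=-(1+\beta_0)g_0$. So $\|d_1\|\le2\|g_0\|$ and $\|z_1\|=\|g_0+H_1d_1+a_1v_1\|\le4\|g_0\|$. Both matrices in (11) are at most $2I$, so by (2),

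$$V_1\le\sqrt{40}\,\|g_0\|\le7\|x_0-x^\star\|. \tag{19}$$

In the other direction, (9) and (10) give $(1+a_t)g_t=z_t-a_t(I-H_t)d_t$. The second bound in (12) then yields $\sqrt m\,\|g_t\|\le N_{H_t,m_t}(0,g_t)\le3V_t$. By (2),

$$\|x_t-x^\star\|\le\|g_t\|/m\le3\bar\kappa^{3/2}\,V_t. \tag{20}$$

Inequalities (18), (19) and (20) prove (6).

If $f$ is quadratic, then $R$ can be taken arbitrarily large. For general $f$ and arbitrary $x_0$, (8) shows that the iterates eventually stay in the ball. Then (17) and (20) hold for all large $t$, and the same bound on the product gives $\|x_t-x^\star\|=O(r^t)$. □
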